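# Network Mixing with Non-negative Weights: A Fifth-Power Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network mixing predicts edge probabilities by a weighted sum of candidate scores, and Li and Le (2021) recommend non-negative weights. We determine the cost of this constraint when the candidates are subgraph counts, a class that includes common neighbors, degree products, walk counts, motif counts and all their products. Consider a two-community block model with fixed average degree $d$ and signal strength $\lambda$. Signed mixing detects the communities as soon as $d\lambda^2>1$. We show that if $d|\lambda|^5<1$, no non-negative mixture of subgraph counts is asymptotically better than a constant, however many subgraphs are counted and however large they are. The conclusion extends to weights fitted on the same network when the candidates' totals concentrate. The exponent five is exact: once $d|\lambda|^5$ is large, non-negative mixing of two explicit candidates captures nearly all of the signal. For subgraphs with at most $n^x$ edges, $0<x\le1/2$, the exact exponent is $3+1/x$.

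## 1 Introduction

Predicting unobserved connections is a basic task in network analysis. Many of the scores used for it count configurations around a pair of nodes, such as shared neighbors or short paths (Liben-Nowell and Kleinberg, 2007). No single score works well in every domain, and combining many of them is often more accurate (Ghasemian et al., 2020).

Li and Le (2021) developed a statistical framework for such combinations. They hold out a random set of node pairs, compute the candidates on the remaining network, and fit weights on the held-out pairs. Their preferred method is non-negative linear (NNL) mixing, which they apply to both model-based and topological scores. Their comparison with ordinary least squares (OLS) favors NNL up to an approximation term, the distance from the best linear combination to the cone of non-negative combinations. That term is left unbounded. One might hope to make it small by adding candidates, since the constraint is meant to let the method handle many of them.

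This paper determines how far that strategy can go with subgraph counts. In the sparse two-community block model, signed weights need an average degree of $\lambda^{-2}$. Non-negative weights need an average degree of order $|\lambda|^{-5}$, even with the best possible counts. Between these two scales the constraint removes the entire community signal.

Non-negative weights in stacking go back to Breiman (1996), and their regularizing effect in regression is analyzed by Slawski and Hein (2013) and Meinshausen (2013). Simplex weights are also used in recent network model averaging (Zhang et al., 2025). These works study the fitting of weights for given candidates. For block models, the Kesten–Stigum threshold $d\lambda^2=1$ was established by Mossel et al. (2015, 2018) and Massoulié (2014). Signed polynomials attain it (Hopkins and Steurer, 2017), so lower bounds for general low-degree estimators (Sohn and Wein, 2025) cannot go above it. Robustness to a monotone adversary moves the threshold, but only by a constant factor (Moitra et al., 2016). To our knowledge, the threshold for polynomials with non-negative coefficients has not been determined before.

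Our proofs use the familiar interpretation of a subgraph count as the likelihood ratio for planting that subgraph; see Massoulié et al. (2019) for planted trees. A useful count must correspond to a subgraph that is hard to detect, yet carries correlation between its two roots. The main new ingredients are a sharp bound on the number of paths in such a subgraph and a construction that attains it.

Section 2 states the results, Section 3 applies them to common link prediction scores, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Mixing of subgraph counts and its limits

**Notations.** Sums over $e$ range over the $N=\binom n2$ unordered node pairs. For a set $\Omega$ of pairs, let $\langle M,M'\rangle_\Omega=\sum_{e\in\Omega}M_eM'_e$, with norm $\|\cdot\|_\Omega$. We identify a graph $H$ with its edge set. It has $|H|$ edges, which cover $v(H)$ vertices, and $B_H(u,i)$ is its ball of radius $i$ around $u$. Paths never repeat a vertex. The positive constants $c,C$ may change between lines, and they may depend on the fixed parameters unless called absolute.

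Fix $d>1$, $0<|\lambda|<1$ and a hold-out proportion $p\in(0,1)$. Let $n\to\infty$ through even integers, and let $\sigma\in\{\pm1\}^n$ satisfy $\sum_i\sigma_i=0$. The network $A$ has independent edges with probabilities
$$P_{ij}=\bar P(1+\lambda\sigma_i\sigma_j),\qquad \bar P=\frac{d}{(1-p)n}.$$
Each pair is placed in the hold-out set $\Omega$ independently with probability $p$. The training network $G$ is obtained by setting these entries of $A$ to zero. Its edges are independent with probabilities $q_{ij}=\rho(1+\lambda\sigma_i\sigma_j)$, where $\rho=d/n$. We measure error by
$$L(M)=\frac{\|M-P\|_\Omega^2}{pN\bar P^2\lambda^2}.$$
The constant prediction $\bar P$, which ignores the communities, has $\mathbb EL=1$.

A *pattern* is a graph with two non-adjacent roots. Its *count* at a pair $e$ is the number of its copies in $G$ whose roots are the ends of $e$. A *counting score* is a non-negative combination of such counts. Equivalently,
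$$f_e=\sum_{H\not\ni e}c_{e,H}\,G^H,\qquad G^H=\mathbf 1\{H\subset G\},\tag{1}$$
where the coefficients $c_{e,H}\ge0$ are non-random and invariant under relabeling of the nodes. They may depend on $n,d,\lambda,p$. The empty pattern gives the constants.

For fixed $x\in(0,2]$, let $\mathcal F_x$ be the cone of counting scores whose patterns have at most $n^x$ edges. Thus $\mathcal F_2$ contains all counting scores. Put
$$a=\min\{x,1/2\},\qquad \kappa=3+1/a.$$

Given candidates $f^{(1)},\dots,f^{(m)}$, the estimators $\hat P^{\rm ols}$ and $\hat P^{\rm nnl}$ minimize $\|\sum_r\pi_rf^{(r)}-A\|_\Omega$ over $\pi\in\mathbb R^m$ and over $\pi\succeq0$, respectively. Write $T(f)=\sum_ef_e$. We call the list *stable* if its totals obey a law of large numbers, in the sense that
$$m=o(n),\qquad \sum_{r=1}^m\frac{\operatorname{Var}T(f^{(r)})}{\{\mathbb ET(f^{(r)})\}^2}\to0 .$$

### 2.1 Linear mixing and the Kesten–Stigum threshold

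We begin with the benchmark for signed weights. It restates the centered path estimator of Mossel et al. (2018) and Hopkins and Steurer (2017) as a mixing procedure.

**Proposition 1 (Linear mixing).** *If $d\lambda^2>1$, there is a stable list of $O(\log n)$ counting scores, with patterns of $O(\log n)$ edges, such that*
$$\limsup_{n\to\infty}\mathbb EL(\hat P^{\rm ols})\le1-\Big(1-\frac1{d\lambda^2}\Big)^2 .$$

The construction subtracts $\rho$ from every edge indicator, which produces weights of alternating sign. We next ask whether other counts can replace this cancellation.

### 2.2 Beyond Kesten–Stigum: The price of non-negative weights

**Theorem 1 (Lower bound for non-negative mixing).** *Suppose $d|\lambda|^\kappa<1$.*

*(a) There is $c>0$ such that, for all large $n$,*
$$\inf_{f\in\mathcal F_x}\mathbb EL(f)\ge1-n^{-c}.$$

*(b) For every stable list in $\mathcal F_x$,*
$$\min_{\pi\succeq0}L\Big(\sum_r\pi_rf^{(r)}\Big)\ge1-o_{\mathbb P}(1).$$

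Part (a) allows any number of candidates and makes no moment assumption. It covers the best non-random weights, and hence also weights learned from independent networks. In part (b) the weights may depend on the data and on $P$ itself, so no improvement of the fitting step can avoid the bound.

**Corollary 1 (Comparison of NNL and OLS).** *Let $d\lambda^2>1$. For the list in Proposition 1,*
$$\limsup_{n\to\infty}\mathbb EL(\hat P^{\rm ols})\le1-\Big(1-\frac1{d\lambda^2}\Big)^2,\qquad L(\hat P^{\rm nnl})\ge1-o_{\mathbb P}(1).$$
*If also $d|\lambda|^5<1$, both statements remain true after any stable list of counting scores is added.*

By Pythagoras, the approximation term in Corollary 1 of Li and Le (2021) is the difference between the squared errors of the best non-negative and the best linear combination. On the scale of $L$, its mean here is at least $(1-1/(d\lambda^2))^2-o(1)$. When $d\lambda^2$ is large, this is nearly the whole signal.

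### 2.3 A candidate set that attains the exponent

**Theorem 2 (Matching construction).** *There is an absolute constant $C$ with the following property. If $s=d|\lambda|^\kappa\ge C$, there is a stable list $\{1,f\}\subset\mathcal F_x$ such that*
$$\limsup_{n\to\infty}\mathbb EL(\hat P^{\rm nnl})\le Cs^{-1/3}.$$
*The same bound holds for a mixture of $1$ and $f$ with non-random non-negative weights.*

The score $f$ counts *double trees*. One tree grows from each root, and long paths join the leaves of the two trees according to a matching.

This shape gives an informal explanation of the exponent. A ball of radius $i$ in $G$ has about $d^i$ vertices, so its fluctuations can hide only about $d^{i/2}$ planted edges. Each tree therefore needs depth $2a\log_dn$ to reach $n^a$ leaves. The joining paths need length $(1-a)\log_dn$, or the pattern would be too dense to occur in $G$. This gives $n^a$ routes between the roots, each of length $(1+3a)\log_dn$. Every edge multiplies the correlation by $|\lambda|$, so the routes carry a non-vanishing signal when $d^a|\lambda|^{1+3a}\ge1$. Finally, the whole network can hide only about $\sqrt n$ edges, which forces $a\le1/2$. Theorem 1 shows that no other shape has a better exponent.

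## 3 Link prediction with topological scores

On held-out pairs, many standard scores have the form (1). Examples are common neighbors, degree products, walk counts $(G^k)_{ij}$, truncated Katz scores, the communicability $\exp(tG)_{ij}$ with $t>0$, and rooted motif counts. Since $G^HG^{H'}=G^{H\cup H'}$, the class is closed under entrywise products, powers and exponentials. The table summarizes what mixing such scores can achieve.

| Weights | Edges per pattern | Degree needed to beat a constant |
|---|---|---|
| signed | $O(\log n)$ | any $d>\lambda^{-2}$ suffices |
| non-negative | $n^{o(1)}$ | no fixed degree suffices |
| non-negative | at most $n^x$, $0<x\le1/2$ | order $\lvert\lambda\rvert^{-3-1/x}$ |
| non-negative | unrestricted | order $\lvert\lambda\rvert^{-5}$ |

The second row follows from Theorem 1 because $d|\lambda|^{3+1/x}<1$ for small $x$.

**Example 1.** Let the within-community and between-community probabilities be in the ratio $3:2$, so that $\lambda=1/5$. Signed mixing improves on a constant for every $d>25$. Non-negative mixing gives no improvement for any $d<3125$. At $d=3000$, as $n\to\infty$, OLS removes more than 98% of the error of the constant prediction, while NNL over any stable list of counting scores removes none of it.

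## 4 Discussion

For subgraph counts, the non-negative constraint changes the exponent of the detection threshold from two to five. In particular, the approximation term in the comparison of NNL with OLS cannot always be removed by adding more counts.

The lower bound concerns counting scores. It does not cover fitted block models, spectral estimates, or normalized scores such as the Jaccard index, which perform subtraction or division internally. This gives a reason to keep such candidates in the list, as Li and Le do. The results are asymptotic in $n$ for fixed $d$ and $\lambda$, and we do not claim that double trees can be counted efficiently.

Two questions remain open. The critical value of $d|\lambda|^5$ is located only between $1$ and an absolute constant. We also do not know the threshold for fitted weights when the list is not stable.

## Appendix A. Preliminaries and linear mixing

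Throughout, $n$ is large. For $e=\{i,j\}$ put $\chi_e=\operatorname{sign}(\lambda)\sigma_i\sigma_j$. Then $P_e=\bar P(1+|\lambda|\chi_e)$ and $\sum_e\chi_e=O(n)$. The matrix $q$, with zero diagonal, has row sums at most $d$ and entries at most $2d/n$. Hence the entries of its $k$th power are at most $2d^k/n$.

For a graph $H$ and independent uniform signs $\xi_u$ on its vertices, let
$$w_H=\prod_{uu'\in H}(1+\lambda\xi_u\xi_{u'}),\qquad Z_H=\mathbb Ew_H,\qquad \mathbb E_{H,\lambda}\phi=\mathbb E[\phi w_H]/Z_H .$$
This is the Ising model on $H$. We use three published facts.

**(F1)** $|\mathbb E_{H,\lambda}\xi_u\xi_{u'}|\le\mathbb E_{H,|\lambda|}\xi_u\xi_{u'}\le\sum_\omega|\lambda|^{|\omega|}$, where $\omega$ ranges over the paths from $u$ to $u'$ in $H$. The first inequality is due to Ginibre (1970) and the second to Fisher (1967).

**(F2)** $\mathbb E_{H,|\lambda|}\xi_u\xi_{u'}$ is at least the probability that $u$ and $u'$ are connected when each edge is kept independently with probability $|\lambda|$. This is the random-cluster representation combined with the comparison inequality (Grimmett, 2006, Chapters 1 and 3).

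**(F3)** A martingale $X$ started at zero, with increments bounded by one and total conditional variance at most $V$, satisfies $\mathbb P(|X|\ge t)\le2\exp\{-t^2/(2V+2t/3)\}$ (Freedman, 1975).

We also need the law of the labels of $v\le n^{0.51}$ distinct random nodes. Its density with respect to independent signs is $\psi=2^v(n/2)_{v_+}(n/2)_{v_-}/(n)_v$, where $v_\pm$ count the two signs and $(n)_v$ is a falling factorial. Expanding the logarithm, with error $O(v/n+v^3/n^2)$, gives
$$\log\psi(\xi)=-\frac{(\sum_u\xi_u)^2}{2n}+O(n^{-1/3}).\tag{2}$$

**Lemma 1.** *Let $\hat P$ be $\hat P^{\rm ols}$ or $\hat P^{\rm nnl}$, and let $M$ be any combination of the candidates that the method allows. Then $\{\mathbb EL(\hat P)\}^{1/2}\le\{\mathbb EL(M)\}^{1/2}+O(\sqrt{m/n})$.*

*Proof.* In $\mathbb R^\Omega$, let $\Pi$ project onto the allowed combinations and let $\Pi_0$ project onto their span. Then $\Pi=\Pi\Pi_0$, and $\Pi$ is 1-Lipschitz. Therefore
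$$\|\Pi A-P\|_\Omega\le\|\Pi P-P\|_\Omega+\|\Pi_0(A-P)\|_\Omega .$$
The first term is at most $\|M-P\|_\Omega$. Given $(\Omega,G)$, the held-out entries of $A-P$ are independent and centered, with variance at most $2\bar P$. So the second term has mean square at most $2m\bar P$. ∎

*Proof of Proposition 1.* Let $\theta=d\lambda^2$ and $k=\lceil2\log n/\log\theta\rceil$. With $\omega$ ranging over the paths of length $k$ in the complete graph that join the ends of $e$, define
$$S_e^{(j)}=\sum_\omega\sum_{F\subset\omega,\ |F|=j}G^F,\qquad Y_e=\sum_{j=0}^k(-\rho)^{k-j}S^{(j)}_e=\sum_\omega\prod_{e'\in\omega}(G_{e'}-\rho).$$
The list is $S^{(0)},\dots,S^{(k)}$, and $S^{(0)}$ is constant. We have $\mathbb EY_{ij}=\gamma\sigma_i\sigma_j$, where $\gamma=(n-2)_{k-1}(\lambda\rho)^k$.

Expand $Y_e$ in the orthogonal products $\prod_{e'\in F}(G_{e'}-q_{e'})$. If $n_F$ of the paths $\omega$ contain $F$, then
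$$\mathbb EY_e^2\le\sum_Fn_F^2(\lambda\rho)^{2(k-|F|)}\prod_{e'\in F}q_{e'} .$$
A proper subset $F$ of a path consists of a possibly empty segment at each root and $i$ other segments. If $|F|=t$, then $n_F\le(2k)^in^{k-1-t-i}$. For given segment lengths, the products $\prod q_{e'}$ sum to at most $n^id^t$. These sets therefore contribute at most $(1+o(1))\gamma^2\theta^{-t}(4k^2/n)^i$. Complete paths contribute at most $2d^k/n=o(\gamma^2)$. Summing the geometric series gives
$$\mathbb EY_e^2\le\gamma^2(1/\alpha+o(1)),\qquad \alpha=(1-1/\theta)^2 .$$
Hence $M=\bar P(1+\lambda\alpha Y/\gamma)$ has $\mathbb EL(M)\le1-\alpha+o(1)$, and Lemma 1 applies.

For stability, expand $T_j=T(S^{(j)})$ in the same products. Its mean is $(\frac12+o(1))\binom kj\rho^{j-k}nd^k$. A set $F$ with $i\ge1$ segments and $t$ edges has at most $(2k)^i$ placements along a directed path. Summing over the free vertices in the $i-1$ gaps and at the two ends bounds its coefficient by
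$$\tfrac12(2k)^i\tbinom kj\rho^{j-k}d^{k-t}(2/n)^{i-1}\le(4k/n)^id^{-t}\,\mathbb ET_j .$$
It follows that $\operatorname{Var}T_j/(\mathbb ET_j)^2\le\sum_{i\ge1}\{16k^2/(n(d-1))\}^i=O(k^2/n)$. The sum over $j$ tends to zero. ∎

## Appendix B. Lower bound for non-negative mixing

Fix $\delta\in(0,1/8)$, to be chosen later, and put
$$D=\log_dn,\qquad \ell=(1-a-\delta)D,\qquad \Lambda=\log^2n .$$
Call a graph $H$ *tame* if

- **(T1)** $|H|\le\Lambda n^a$;
- **(T2)** $|F|-v(F)\le|F|/\ell$ for every $F\subset H$;
- **(T3)** $|B_H(u,i)|\le\Lambda d^{i/2}$ for every vertex $u$ and every $i\le D$.

The first lemma says that planting any other graph is detectable. Its exploration argument is related to the square-root bound of O'Donnell and Servedio (2007) for decision trees.

**Lemma 2.** *There is an event $\mathcal E$, determined by $G$, with $\mathbb P(\mathcal E^c)\le n^{-c}$ and the following properties. On $\mathcal E$, at most $n^{2-a}$ pairs are at distance less than $\ell$ in $G$. If $|H|\le n^x$ and $H$ is not tame, then $\mathbb P(\mathcal E\mid H\subset G)\le n^{-3}$.*

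*Proof.* We take $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

Let $\mathcal E_1$ be the event that every $F\subset G$ with $|F|\le\Lambda n^a$ satisfies the inequality in (T2). A minimal violating $F$ is connected and has minimum degree at least two. Its excess $y=|F|-v(F)$ satisfies $1\le y\le\Lambda n^a$ and $|F|<\ell y$. It is a subdivision of a multigraph with $h$ vertices and $h+y$ edges, where $1\le h\le2y$. Choose in turn the branch vertices, the multigraph, the path lengths and the paths. The expected number of such $F$ is at most
$$(3n/h)^h\,(6h)^{h+y}\,(3\ell)^{h+y}\,(2/n)^{h+y}d^{\ell y}\le(C\ell^3\Lambda n^{-\delta})^y .$$
Summing over $h$ and $y$ gives $\mathbb P(\mathcal E_1^c)\le n^{-\delta/2}$.

Let $\mathcal E_2$ be the event that $|B_G(u,i)|\le Cd^i\log n$ for all $u$ and all $i\le D$. Write $s_i$ for the size of the $i$th sphere around $u$. Given the earlier spheres, $s_{i+1}$ is a sum of independent Bernoulli variables with mean at most $ds_i$. By (F3), $\sqrt{s_{i+1}}\le\sqrt{ds_i}+C\sqrt{\log n}$ except with probability $n^{-5}$. Since $d>1$, iteration gives $\mathbb P(\mathcal E_2^c)\le n^{-3}$. On $\mathcal E_2$, the number of close pairs is at most $Cnd^\ell\log n\le n^{2-a}$.

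To define $\mathcal E_3$, explore $G$ from $u$ in breadth-first order. Process one vertex at a time by revealing all its unrevealed pairs, and move to a new component when necessary. Let $E_t(u)$ be the set of pairs that touch the first $t$ processed vertices. The event $\mathcal E_3$ is
$$\Big|\sum_{e\in E_t(u)}(G_e-q_e)\Big|\le10\sqrt t\log n\quad\text{for all }u\text{ and all }t\le n.\tag{3}$$
Each sum is a martingale with conditional variance at most $dt$, so $\mathbb P(\mathcal E_3^c)\le n^{-3}$ by (F3).

Now condition on $H\subset G$. The pairs outside $H$ keep their law. Hence (3), with the sums restricted to $E_t(u)\setminus H$, holds with conditional probability at least $1-n^{-3}$. If $\mathcal E$ also holds, subtraction and $q_e\le1/2$ give
$$|E_t(u)\cap H|\le40\sqrt t\log n\quad\text{for all }u,t.$$
Taking $t=n$ and using $|H|\le n^x$ gives (T1), and then $\mathcal E_1$ gives (T2). For $t=|B_G(u,i)|$, the set $E_t(u)\cap H$ contains a spanning tree of $B_H(u,i)$, so $\mathcal E_2$ gives (T3). Thus, if $H$ is not tame, $\mathcal E$ can occur only when the restricted bound fails. ∎

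The next lemma is deterministic and is the source of the exponent $\kappa$.

**Lemma 3.** *There is an absolute constant $C$ such that, for large $n$, any two vertices of a tame graph are joined by at most $d^{(1/\kappa+C\delta)k}$ paths of length $k$, for every $k\ge\ell$.*

*Proof.* Suppose there are $Q\ge1$ such paths from $u$ to $u'$, and let $\omega$ be uniform among them. Let $\nu(w)$ and $\nu(e)$ be the probabilities that $\omega$ uses a vertex $w$ and an edge $e$. We replace $\nu$ by a majorant $\mu$ that varies slowly along paths, and then bound the entropy of $\omega$ by half the variation of $\log\mu$.

*Step 1: closures.* We use a closure operation in the style of Shelah and Spencer (1988). Let $\ell'=(1-\delta)\ell$. Call a vertex set $W$ *closed* if no path of length between $2$ and $\ell'$ has both ends in $W$ and all its interior vertices outside $W$.

Starting from any $W$, add such paths one at a time until the set is closed. After $i$ additions, the added edges form a graph $F$ with $|F|\le i\ell'$ and $|F|-v(F)\ge i-|W|$. By (T2), $i\le|W|/\delta$. So $W$ has a closed superset of size at most $(1+\ell/\delta)|W|$.

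*Step 2: levels.* Put $R=\lfloor\delta D\rfloor$, $\beta=d^{R/2}$ and $J=\lceil2aD/R\rceil$. Then $J=O(1)$, $\beta^J\ge n^a$ and $(J-1)R\le2aD$. Let $V_{-1}=\emptyset$. For $0\le j<J$, let $V_j$ be the closed superset given by Step 1 of
$$\{w:\nu(w)>\beta^{-j-1}\}\ \cup\bigcup_{w\in V_{j-1}}B_H(w,R).$$
Let $V_J$ contain all vertices. Since $\sum_w\nu(w)=k+1$, condition (T3) gives
$$|V_j|\le(1+\ell/\delta)\{(k+1)\beta^{j+1}+\Lambda\beta|V_{j-1}|\},\qquad j<J.$$
By induction $|V_j|\le k\beta^{j+1}n^{o(1)}$, and by (T1) this also holds for $j=J$. All $o(1)$ terms are uniform in $H$ and $k$.

The *level* of $w$ is the least $j$ with $w\in V_j$, and we set $\mu(w)=\beta^{-j}$. Then
$$\nu(w)\le\mu(w),\qquad \mu(u)=\mu(u')=1,\qquad \sum_w\mu(w)\le k\beta n^{o(1)} .\tag{4}$$

*Step 3: variation of the level.* Adjacent vertices differ in level by at most one. Split any of the $Q$ paths into maximal runs of constant level. Among the interior runs, suppose that $y$ are local maxima of the level and that $z$ lie between a lower run and a higher run. The path starts and ends at level zero, so the level changes exactly $z+2y$ times.

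There are $2y$ monotone stretches, each containing at most $J-1$ of the $z$ runs. Hence $zR\le4aDy$.

Each of the $z$ runs has at least $R$ vertices, because $V_j$ contains the $R$-neighborhood of $V_{j-1}$. Each local maximum has more than $\ell'-1$ vertices, because the preceding set $V_{j-1}$ is closed. The other $y+1$ runs are non-empty. Hence $zR+y\ell'\le k$.

Since $\ell'\ge(1-a-2\delta)D\ge D/4$, these two inequalities give
$$zR\le\frac{4ak}{1+3a-2\delta},\qquad yR\le4\delta k.$$
Half of the level changes are increases, and $a/(1+3a)=1/\kappa$. The sum of the decreases of $\log\mu$ along the path is therefore
$$\tfrac12(z+2y)\log\beta\le(1/\kappa+C\delta)\,k\log d.\tag{5}$$

*Step 4: cutting paths into pieces.* Call an edge set independent if its edges can be assigned to distinct endpoints. These sets form a transversal matroid. By (T2) and the deficiency form of Hall's theorem, every $F\subset H$ has rank at least $(1-1/\ell)|F|$.

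Run the greedy algorithm in decreasing order of $\nu(e)$. Among the first $i$ edges it rejects at most $i/\ell$. Summation by parts gives
$$\sum_{e\text{ rejected}}\nu(e)\le\frac1\ell\sum_e\nu(e)=\frac k\ell .$$

Orient each accepted edge away from its assigned endpoint, so that all out-degrees are at most one. A stretch of a path made of accepted edges first follows the orientation and then opposes it, with either part possibly empty. Cut each path at both ends of its rejected edges, at these turning points, and after every $\lfloor\ell\rfloor$ steps. The mean number $S$ of pieces of $\omega$ then satisfies
$$k/\ell\le S\le3k/\ell+2+k/\lfloor\ell\rfloor\le7k/\ell .$$

Let $\gamma^-$ be the vertex at which $\omega$ enters a piece $\gamma$. If $\gamma$ is a rejected edge, define its *owner* $o(\gamma)$ to be $\gamma^-$. Otherwise $\gamma$ is a directed path traversed in one of the two directions, and its owner is the end from which the orientation starts. By the out-degree bound and (T3), each vertex owns at most $2\ell+\Lambda\sqrt d=n^{o(1)}$ possible pieces.

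*Step 5: entropy.* Let $\phi(\gamma)$ be the probability that $\gamma$ is a piece of $\omega$, and consider only pieces with $\phi(\gamma)>0$. By (4), the numbers $\phi(\gamma)/\mu(\gamma^-)$ sum to at most one over the pieces entered at a given vertex. They define a killed Markov chain that starts at $u$ and stops at $u'$. The probabilities this chain gives to the $Q$ paths sum to at most one. By Jensen's inequality,
$$\log Q\le\sum_\gamma\phi(\gamma)\log\frac{\mu(\gamma^-)}{\phi(\gamma)}
=\sum_\gamma\phi(\gamma)\log\frac{\mu(\gamma^-)}{\mu(o(\gamma))}+\sum_\gamma\phi(\gamma)\log\frac{\mu(o(\gamma))}{\phi(\gamma)} .$$
The owner is an end of the piece, so the first sum on the right is bounded by (5). By the log-sum inequality and (4), the second is at most
$$S\log\frac{k\beta n^{o(1)}}S\le\frac{7k}\ell\,\delta\log n\le28\,\delta k\log d .$$
This proves the lemma. ∎

From now on assume $d|\lambda|^\kappa<1$, and choose $\delta$ so that $|\lambda|d^{1/\kappa+C\delta}<1$.

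**Lemma 4.** *Let $f$ be the count of a tame pattern whose roots are at distance at least $\ell$, possibly infinite. Then $|\mathbb E\sum_e\chi_ef_e|\le n^{-c}\,\mathbb ET(f)$, uniformly over such patterns.*

*Proof.* Let $H$ be the pattern, with roots $1,2$ and $v\le2\Lambda n^a+2$ vertices. By (F1) and Lemma 3, any two vertices at distance at least $\ell$ satisfy
$$|\mathbb E_{H,\lambda}\xi_u\xi_{u'}|\le\sum_{k\ge\ell}\big(|\lambda|d^{1/\kappa+C\delta}\big)^k\le n^{-c}.$$
Using (T3) for the other pairs, we obtain, for some $c'>0$,
$$\mathbb E_{H,\lambda}\Big(\sum_u\xi_u\Big)^2\le v\Lambda d^{\ell/2}+v^2n^{-c}\le n^{1-c'} .$$
By (2), $\mathbb E_{H,\lambda}|\psi-1|$ is also at most a negative power of $n$. A uniform copy of $H$ in the complete graph is the image of a uniform injection of its vertices. Therefore
$$\frac{|\mathbb E\sum_e\chi_ef_e|}{\mathbb ET(f)}=\frac{|\mathbb E_{H,\lambda}[\psi\,\xi_1\xi_2]|}{\mathbb E_{H,\lambda}\psi},$$
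and the claim follows. ∎

*Proof of Theorem 1.* We construct a vector $y$ that separates $P$ from the cone. Let $\varepsilon\in(0,1)$. Set $y_e=\chi_e-\varepsilon$ if $\mathcal E$ holds and the ends of $e$ are at distance at least $\ell$ in $G$. Set $y_e=-2$ otherwise.

Split $f\in\mathcal F_x$ as $f^{\rm far}+f^{\rm near}+f^{\rm wild}$. The first two parts contain the tame patterns with root distance at least $\ell$ and less than $\ell$, respectively. The third contains the remaining patterns. We always have $y_e\le\chi_e-\varepsilon$. We also have $y_e\le-\varepsilon$ whenever $f_e^{\rm near}>0$ or $\mathcal E$ fails. Consequently,
$$y_ef_e\le g_e+\mathbf 1_{\mathcal E}f_e^{\rm wild},\qquad g_e=\chi_ef_e^{\rm far}-\varepsilon f_e .\tag{6}$$
With $T=T(f)$, Lemmas 4 and 2 give
$$\mathbb E\sum_eg_e\le(n^{-c}-\varepsilon)\,\mathbb ET,\qquad \mathbb E\big[\mathbf 1_{\mathcal E}T(f^{\rm wild})\big]\le n^{-3}\,\mathbb ET.\tag{7}$$

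(a) Take $\varepsilon=n^{-c'}$ with $c'>0$ small. The variable $g_e$ does not involve the pair $e$, so it is independent of $\{e\in\Omega\}$. Thus (6) and (7) give $\mathbb E\langle y,f\rangle_\Omega\le0$. By Lemma 2, the expected fraction of pairs with $y_e=-2$ is $O(\varepsilon)$. Hence
$$\mathbb E\langle y,P\rangle_\Omega=pN\bar P\{|\lambda|+O(\varepsilon)\},\qquad \mathbb E\|y\|_\Omega^2=pN\{1+O(\varepsilon)\}.\tag{8}$$
Applying Cauchy–Schwarz to $\mathbb E\langle y,P-f\rangle_\Omega$ yields $\mathbb EL(f)\ge1-O(\varepsilon)$.

(b) Now fix $\varepsilon$, and let $f$ be a member of the list. Any two monomials $G^H,G^{H'}$ have non-negative covariance. The coefficients of $g$ are at most twice those of $f$ in absolute value. By symmetry, $\mathbb Ef_e$ depends only on $\chi_e$, so $\mathbb Ef_e\le3\mathbb ET/N$. These facts give
$$\operatorname{Var}\sum_eg_e\le4\operatorname{Var}T,\qquad \sum_e\mathbb Eg_e^2\le4\sum_e\mathbb Ef_e^2\le4\operatorname{Var}T+\frac{12(\mathbb ET)^2}N .\tag{9}$$

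Given $G$, the indicators $\mathbf 1\{e\in\Omega\}$ are independent with means $p_e=p(1-G_e)/(1-q_e)$. Write
$$\sum_{e\in\Omega}g_e-p\,\mathbb E\sum_eg_e=\sum_e(\mathbf 1\{e\in\Omega\}-p_e)g_e+\sum_e(p_e-p)g_e+p\sum_e(g_e-\mathbb Eg_e).$$
The second moments of the first and third sums are bounded by (9). The middle sum has mean absolute value $O(\mathbb ET/n)$, because $p_e$ is independent of $g_e$ and $\mathbb E|p_e-p|=2pq_e$. By (6), (7) and the Chebyshev and Markov inequalities,
$$\mathbb P(\langle y,f\rangle_\Omega>0)\le C_\varepsilon\Big\{\frac{\operatorname{Var}T}{(\mathbb ET)^2}+\frac1n\Big\}.$$

Stability and a union bound show that, with probability tending to one, $\langle y,f^{(r)}\rangle_\Omega\le0$ for every $r$. The same inequality then holds for all non-negative combinations. By Lemma 2 and the law of large numbers, (8) also holds without expectations, with probability tending to one. Cauchy–Schwarz now gives $L\ge1-O(\varepsilon)$ on the whole cone. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

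*Proof of Corollary 1.* The list in Proposition 1 eventually lies in $\mathcal F_x$ for every $x>0$. Apply Theorem 1(b) with $x$ so small that $d|\lambda|^\kappa<1$. For the last assertion, the union of two stable lists is stable. Apply Theorem 1(b) with $x=2$, and Lemma 1 with the combination $M$ from the proof of Proposition 1. ∎

## Appendix C. Mixing with double trees

Let $s=d|\lambda|^\kappa$ exceed a large absolute constant, and put $b=\lceil s^{1/3}|\lambda|^{-\kappa/2}\rceil$. Then
$$\zeta:=48b^2/d\le192s^{-1/3}\le1/3,\qquad b\lambda^2\ge b|\lambda|^{\kappa/2}\ge s^{1/3}.$$
Let $h$ be the largest integer with $K:=b^h\le n^a/\log^2n$. Let $g$ be the smallest odd integer with $Kb^{2(g-2)}\ge n$. Then $2h+g=(\kappa/2+o(1))h$, so
$$K|\lambda|^{2h+g}\to\infty.\tag{10}$$

Take two complete $b$-ary trees of depth $h$ and a bijection $\tau$ between their leaves. Join each matched pair by a new path of length $g$, called a *bridge*. The result is a pattern $H_\tau$ whose roots are those of the two trees. It is bipartite, and its roots are at odd distance. It has $O(n^a/\log n)$ edges, and its number of vertices $v$ satisfies $v^2=o(n)$.

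Call the last edge of each bridge a *matching edge*. We regard the vertex set and all other edges as fixed, so that only the matching edges depend on $\tau$. Call the $g-2$ edges of a bridge that do not touch a leaf *inner edges*.

A *random copy at $e$* is the image of $H_\tau$, for uniform $\tau$, under a uniform injection that sends the roots to the ends of $e$. Averaging over such a copy $H$, define
$$f_e=\mathbb E_H\Big[\frac{G^H}{\rho^{|H|}Z_H}\Big].$$
This is a counting score in $\mathcal F_x$.

**Lemma 5.** *Let $H,H'$ be independent random copies, and let $S$ be their set of common vertices. If they are rooted at the same pair, then*
$$\mathbb E\big[2^{|S|-2}\rho^{-|H\cap H'|}\big]\le\exp(4\zeta)+o(1).$$
*If they are rooted at independent uniform pairs, then $\mathbb E[2^{|S|}\rho^{-|H\cap H'|}]\le1+o(1)$.*

*Proof.* Consider the first case, and condition on $H$ and on the order of the roots of $H'$. Let $(U,F)$ be a subgraph of $H$ that contains both roots, with isolated vertices allowed. Suppose it has $u$ non-root vertices and $j$ components without a root. Then $y=|F|-u+j$ is its cycle rank after the two roots are identified.

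Removing one edge from every complete bridge destroys all cycles. So $F$ contains at least $y$ complete bridges, and hence at least $y(g-2)$ inner edges. The same is true of its image under any root-preserving embedding into any $H_\tau$.

Let $I(U,F)$ be the expected number of these embeddings for uniform $\tau$. Since $v^2=o(n)$, the expectation in the lemma is at most
$$(1+o(1))\sum_{(U,F)}2^u\rho^{-|F|}n^{-u}I(U,F).\tag{11}$$

To bound $I(U,F)$, first specify the set $F_0\subset F$ of edges that are sent to matching edges. There are at most $2^{|F|}$ choices. With the roots identified, $F\setminus F_0$ must be acyclic, so it extends to a spanning forest $F_1$ of $(U,F)$. Exactly $y$ edges lie outside $F_1$, and all of them are in $F_0$.

Generate a map at random along $F_1$. Start from the roots, and from a uniform image for one vertex in each of the other $j$ components. Along an edge outside $F_0$, move to a uniform neighbor through a non-matching edge. There are at most $2b$ choices, and at most two when the step is along an inner edge. Along an edge of $F_0$, move to one of the $2K$ ends of matching edges, chosen uniformly.

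Every map that is an embedding of the specified type for some $\tau$ is generated with probability at least
$$v^{-j}(2b)^{-|F\setminus F_0|}\,b^{y(g-2)}\,(2K)^{-(|F_0|-y)} .$$
The reciprocal bounds the number of these maps. Each is an embedding for uniform $\tau$ with probability $1/(K)_{|F_0|}\le(3/K)^{|F_0|}$. Therefore
$$I(U,F)\le v^j(12b)^{|F|}(Kb^{g-2})^{-y}.$$

Now use $u\le|F|+j$, the identity $\rho^{-|F|}n^{-u}=d^{-|F|}n^{y-j}$, and the bound $n/(Kb^{g-2})\le b^{g-2}$. The summand in (11) is at most
$$(2v/n)^j(24b/d)^{|F|}b^{y(g-2)}\le(2v/n)^j\prod_{e\in F}z_e ,$$
where $z_e=24b^2/d$ on the inner edges of $H$ and $z_e=24b/d$ on its other edges. The weights $z_e$ at any vertex sum to at most $\zeta$.

Let $W_t(w)$ be the sum of $\prod z_e$ over connected subgraphs of $H$ that contain $w$ and have at most $t$ edges, so that $W_0(w)=1$. Such a subgraph splits into its edges at $w$ and edge-disjoint connected subgraphs at their other ends. By induction,
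$$W_t(w)\le\prod_{w'\sim w}\{1+z_{ww'}W_{t-1}(w')\}\le\exp(2\zeta)\le2 .$$
The components containing the roots thus contribute a factor of at most $\exp(4\zeta)$ to (11). The other components contribute a factor of at most $\exp(4v^2/n)=1+o(1)$.

In the second case, run the same argument with no distinguished roots, so that $u=|U|$ and $j$ counts all components. Only the factor $1+o(1)$ remains. ∎

*Proof of Theorem 2.* We show that $f_e$ is close to $1+\chi_e$ in mean square. When $e$ is uniform, the labels on one or two random copies are sampled without replacement. Because $v^2=o(n)$, (2) lets us replace them by independent signs at the cost of a uniform factor $1+o(1)$. In particular,
$$\frac1N\sum_e\mathbb Ef_e=1+o(1),\qquad \frac1N\sum_e\chi_e\mathbb Ef_e=\mathbb E_\tau\,\mathbb E_{H_\tau,|\lambda|}\xi_1\xi_2+o(1).\tag{12}$$
For $\lambda<0$, the second identity follows by flipping the signs on one side of the bipartition.

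*Correlation.* Keep each edge of $H_\tau$ independently with probability $|\lambda|$. Let $X$ count the surviving routes among the $K$ root-to-root paths of length $2h+g$. Suppose two independent uniform routes share $I_1$ edges in the first tree and $I_2$ in the second. For every $\tau$ we have $\mathbb P(I_1\ge i)=\mathbb P(I_2\ge i)\le b^{-i}$. By Cauchy–Schwarz and (10),
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\mathbb E|\lambda|^{-I_1-I_2}+\frac1{\mathbb EX}\le\sum_{i\ge0}(b\lambda^2)^{-i}+o(1).$$
Hence $\mathbb P(X>0)\ge1-s^{-1/3}-o(1)$. By (F2), the second quantity in (12) is at least $1-s^{-1/3}-o(1)$.

*Second moment.* For two copies with common vertex set $S$, the weights $w_H$ and $w_{H'\setminus H}$ are independent given $\xi_S$. The function $\mathbb E[w_H\mid\xi_S]$ is non-negative, has mean $Z_H$, and is unchanged when all signs are flipped. So it is at most $2^{|S|-1}Z_H$ when $S\neq\emptyset$, and it equals $Z_H$ otherwise.

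Next, $Z_{H'}$ is the sum of $\lambda^{|F|}$ over the subgraphs $F\subset H'$ whose degrees are all even. These terms are non-negative because $H'$ is bipartite, so $Z_{H'\setminus H}\le Z_{H'}$. It follows that
$$\frac{\rho^{|H\cup H'|}Z_{H\cup H'}}{\rho^{|H|+|H'|}Z_HZ_{H'}}\le2^{\max\{|S|-1,0\}}\rho^{-|H\cap H'|}.$$
The two parts of Lemma 5 now give
$$\frac1N\sum_e\mathbb Ef_e^2\le2\exp(4\zeta)+o(1),\qquad \mathbb E\,T(f)^2\le(1+o(1))N^2 .$$
Together with (12), the second bound shows that $\{1,f\}$ is stable.

*Conclusion.* Since $N^{-1}\sum_e(1+\chi_e)^2=2+o(1)$,
$$\frac1N\sum_e\mathbb E(f_e-1-\chi_e)^2\le2\{\exp(4\zeta)-1\}+2s^{-1/3}+o(1)\le Cs^{-1/3}+o(1).$$
The left side equals $\mathbb EL(M)$ for the non-negative mixture $M=\bar P(1-|\lambda|)+\bar P|\lambda|f$, because $f_e$ is independent of $\{e\in\Omega\}$. Lemma 1 with $m=2$ transfers the bound to $\hat P^{\rm nnl}$. ∎
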